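# Querying Priced Information in Databases: Tight Lower Bounds for Randomized Online Algorithms

Claude

*Autonomous unpublished manuscript*

**Abstract.** A conjunctive query with $k$ expensive predicates can be answered, one tuple at a time, at $k$ times the optimal cost. Carmo et al. proved this and showed that, for $k=2$, a randomized algorithm that sees the whole table does better. Their lower bound for randomized algorithms is $(k+1)/2$.

We prove that, for every $k\ge2$, no randomized algorithm that settles each tuple before reading the next has ratio below $k$. The bound holds with unit costs, against an oblivious adversary, and with probability arbitrarily close to 1. It also holds for one-pass algorithms that may postpone tuples, provided that they must report the exact answer and have $o(n^k)$ bits of memory, where $n$ is the number of values per attribute. It follows that the randomized competitive ratio of online vertex cover in $k$-partite $k$-uniform hypergraphs is exactly $k$, which was known for $k=2$. We also determine the optimal online ratio of every monotone query on one processor.

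Both conjunctive lower bounds carry over to $k$ dedicated processors. Without preemption, we further show that a randomized algorithm has ratio at least $(2k+3)/4$ even if it sees the whole table. For two processors this raises the known bound from $3/2$ to $7/4$.

## 1. INTRODUCTION

Suppose that each row of a table holds an image and a document, and that a query selects the rows whose image passes one costly test and whose document passes another. An image may occur in many rows but need be tested only once, and one failed test disposes of all those rows. The response time therefore depends on which values are tested, and in what order.

Carmo et al. [2007] gave two kinds of algorithms for this problem. Their deterministic Algorithm $\mathcal P$ handles $k$ predicates and pays at most $k$ times the optimum. It settles the rows as they come and need keep only one number per attribute value, so it can run inside a table scan. Their randomized Algorithm $\mathcal R_\varepsilon$ lowers the factor for $k=2$ to $1+\sqrt2/2$, but it begins by computing minimum covers of the entire table.

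We ask whether a scan can also profit from randomization. In the worst case it cannot, for any $k$, unless its memory is of the order needed to store an arbitrary table.

### 1.1 Problem Statement

Write $[m]=\{1,\dots,m\}$. An instance of the *Dynamic $k$-partite Ordering problem* is a triple $\mathcal I=(G,\delta,\gamma)$. Here $G$ is a hypergraph with vertex classes $V_1,\dots,V_k$, and each edge has exactly one vertex in each class. Vertices represent attribute values and edges represent tuples.

Each vertex $v$ has a known cost $\gamma(v)\ge0$ and a value $\delta(v)\in\{0,1\}$, *false* or *true*, which is learned by evaluating $v$. An *evaluation* is a set of vertices whose values determine $\bar\delta(e)=\prod_{v\in e}\delta(v)$ for every edge $e$. When all vertices are false, the evaluations are exactly the vertex covers of $G$.

In the *sequential case*, $\mathsf{sD}k\mathsf O$, one pays the total cost of the evaluated vertices. In the *distributed case*, $\mathsf{dD}k\mathsf O$, processor $i$ evaluates the vertices of $V_i$, costs are processing times, and one pays the elapsed time. The *preemptive* model allows work on a vertex to be interrupted, and the *non-preemptive* model does not.

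A *one-pass* algorithm is given the vertex classes and the costs. It then reads the edges once, in an order that is part of the instance, without being told their number. We consider two types.

- An *online* algorithm must determine $\bar\delta(e)$ before asking for the edge after $e$. Its memory is unlimited.
- An *$s$-bit* algorithm may postpone edges. Whenever it asks for an edge, it retains only one of at most $2^s$ states, together with the set of evaluated vertices and their values. Before halting, it must write exactly the edges with $\bar\delta(e)=1$ to a write-only output.

Either type may evaluate any vertex at any time, and computation is free.

### 1.2 Measuring the Performance of Algorithms

Let $d(\mathcal A,\mathcal I)$ be the cost paid by algorithm $\mathcal A$ on $\mathcal I$, divided by the cost of an optimal evaluation of $\mathcal I$. A randomized algorithm is a probability distribution over correct deterministic algorithms of the relevant type, so its random bits occupy no memory. Its *deficiency* is
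$$d(\mathcal A)=\sup_{\mathcal I}\ \mathbb E\,[d(\mathcal A,\mathcal I)].$$
The instance, including its edge order, is fixed before the random choices are made.

### 1.3 Statement of Results

Section 2 treats the sequential case. Theorem 2.6 shows that, for all $k\ge2$ and $0<\varepsilon<1$, every randomized online algorithm has an instance on which it pays at least $k-\varepsilon$ times the optimum with probability at least $1-\varepsilon$. Thus $\mathcal P$ is optimal among randomized online algorithms. The instances have unit costs and only false vertices, so the result applies to online vertex cover as well.

Theorem 2.8 gives the same bound for $cn^k$-bit algorithms, where $n$ is the size of each vertex class, $n$ is large, and $c=c(k,\varepsilon)>0$. With $n^k$ bits one can store the whole hypergraph. Theorem 2.9 replaces conjunction by any nonconstant monotone function and identifies the best online deficiency as the largest size of a minterm or maxterm.

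Section 3 treats the distributed case. Theorem 3.1 transfers Theorems 2.6 and 2.8 to both distributed models, and the online bound is tight in the preemptive one. Theorem 3.2 places no restriction on access to the hypergraph and gives the lower bound $(2k+3)/4$ for randomized non-preemptive algorithms.

### 1.4 Related Work

Carmo et al. [2007] proved lower bounds of $k$ for deterministic algorithms and $(k+1)/2$ for randomized sequential algorithms. For $k\ge3$ we know of no larger randomized bound, even for online algorithms. They asked whether $(k+1)/2$ is attainable. We rule this out for the one-pass algorithms above, but do not decide it for sequential algorithms that see the whole hypergraph. For two non-preemptive processors, Laber et al. [2002] proved a randomized lower bound of $3/2$.

The closest work concerns graphs. Assadi et al. [2026] proved that the factor 2 is optimal for bipartite matching and vertex cover in one pass with $n\,\mathrm{polylog}\,n$ memory. Using their construction, Tang and Zhang [2026] proved the same for online bipartite vertex cover under edge arrivals. This gives the case $k=2$ of our Corollary 2.7. Lu [2026] obtained the factor 2 for randomized integral covers under vertex arrivals.

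From Assadi et al. we take the idea of attaching gambler's-ruin walks with staggered starts to the vertices, joining mirror-image walks, and classifying vertices by the peaks of their walks. As in Tang and Zhang, the edges disclose a hidden string one letter at a time. Our condition on the sum of the levels in an edge resembles the example by which Aharoni et al. [1996] showed that Lovász's bound of $k/2$ on the integrality gap is tight. Indexing vertices by all functions on a hidden domain is the long-code idea of Bellare et al. [1998].

The argument of Tang and Zhang applies to fractional covers. No such argument can give $k$ in general, because fractional covers can be maintained online within a factor $O(\log k)$ [Buchbinder and Naor 2009]. We instead couple $k$ walks at once, and use repeated rounds to force an integral algorithm to evaluate almost all of some level set.

The upper bound in Theorem 2.9 is the linear programming method of Cicalese and Laber [2011], applied to many tuples instead of one.

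## 2. THE SEQUENTIAL CASE

Fix $k\ge2$ and an integer $N\ge k^2$. Each vertex will have a level in $\{0,\dots,N\}$ that starts at 1 and performs a random walk. We only join vertices whose levels will always sum to at least $N$. The vertices that never fall to 0 then form a cover, and they make up about a $1/N$ fraction of each class.

An online algorithm, in contrast, is forced to act as if it had a threshold for each class and evaluated everything above it. These thresholds can average only about $N/k$, and about a $k/N$ fraction of the walks reach that height.

### 2.1 Coupled Random Walks

Let $Z=\{-1,0,1\}$. For $\ell\in\{0,\dots,N\}$ and $s\in Z$, put $\ell\oplus s=\ell+s$ if $0<\ell<N$, and $\ell\oplus s=\ell$ otherwise.

Let $W_0=1$ and $W_{j+1}=W_j\oplus s_j$, where the $s_j$ are independent and uniform in $Z$. Let $\tau$ be the first $j$ with $W_j\in\{0,N\}$, and let $H=\max_jW_j$.

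**Lemma 2.1.** *We have $\mathbb P(H\ge\ell)=1/\ell$ for $\ell\in[N]$, and $\sum_{j\ge0}\mathbb P(\tau>j)\le2N$.*

*Proof.* For the first claim, stop the martingale $W_j$ when it reaches $0$ or $\ell$. For the second, stop $W_j^2-2j/3$ at $\tau$. This gives $\mathbb E\,\tau=3(N-1)/2$. □

Call $\lambda\in\{0,\dots,N\}^k$ *full* if $\sum_i\lambda_i\ge N$.

**Lemma 2.2.** *For every full $\lambda$ there are permutations $\pi^\lambda_1,\dots,\pi^\lambda_k$ of $Z$ such that $(\lambda_i\oplus\pi_i^\lambda(s))_{i\in[k]}$ is full for every $s\in Z$.*

*Proof.* Call $i$ *moving* if $0<\lambda_i<N$. If exactly one index is moving, then another coordinate equals $N$ and stays there, so any permutations will do.

Otherwise, split the moving indices into pairs and at most one triple. Give each pair the permutations $s\mapsto s$ and $s\mapsto-s$. Give the triple the three cyclic shifts of $Z$, whose values at any $s$ are $-1,0,1$ in some order. Give the remaining indices the identity. The sum of the coordinates does not change. □

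### 2.2 The Hard Instances

Set
$$T=N^3,\qquad M=4kN^{k+10},\qquad R=M^2.$$
The edges arrive in $TM$ *rounds*. For $t\in[T]$, *phase* $t$ consists of rounds $(t-1)M+1,\dots,tM$. The instance is determined by a string $\omega\in[R]^{TM}$, whose prefix of length $r$ we denote by $\omega_{\le r}$.

**Vertices.** Let $\mathcal N=\bigcup_{t\in[T]}[R]^{tM}$. A *label* is a function $x\colon\mathcal N\to Z$, and $Q=3^{|\mathcal N|}$ is the number of labels. The class $V_i$ consists of all triples $(i,b,x)$, where $b\in[T]$ is the *birth phase* and $x$ is a label. Thus $|V_i|=TQ$, and the vertex set does not depend on $\omega$.

Given $\omega$, the *level* of $v=(i,b,x)$ in phases $b,\dots,T$ is defined by
$$L_b(v)=1,\qquad L_{t+1}(v)=L_t(v)\oplus x(\omega_{\le tM}).$$
For fixed $\omega$, $i$ and $b$, and a uniformly random label, these levels are distributed as $W_0,\dots,W_{T-b}$.

Let $C_i(t,\ell)$ be the set of vertices of $V_i$ that are born by phase $t$ and have level $\ell$ in that phase. This set is determined by $\omega_{\le(t-1)M}$.

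**Edges.** Consider round $r$ of phase $t$ and a full vector $\lambda\in[N]^k$. Put $\sigma=\omega_{\le r}$, and let $\mathcal N_\sigma$ be the set of strings in $\mathcal N$ that have $\sigma$ as a prefix, not necessarily a proper one. Their lengths are $tM,(t+1)M,\dots,TM$.

For each $z\colon\mathcal N_\sigma\to Z$ we define full vectors $\lambda(\nu)$ and functions $z_1,\dots,z_k\colon\mathcal N_\sigma\to Z$, in order of increasing length of $\nu$:

1. If $|\nu|=tM$, then $\lambda(\nu)=\lambda$.
2. Once $\lambda(\nu)$ is defined, $z_i(\nu)=\pi_i^{\lambda(\nu)}(z(\nu))$.
3. If $\nu'$ extends $\nu$ by $M$ letters, then $\lambda_i(\nu')=\lambda_i(\nu)\oplus z_i(\nu)$.

All these vectors are full by Lemma 2.2. Moreover,
$$\text{for each } i,\text{ the map } z\mapsto z_i \text{ is a bijection of } Z^{\mathcal N_\sigma}. \tag{1}$$
Indeed, $\lambda(\nu)$ depends only on the values of $z$ on shorter strings, so rule 2 recovers $z$ from $z_i$ one length at a time.

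In round $r$, for every full $\lambda\in[N]^k$ and every $z$, we present all edges $\{v_1,\dots,v_k\}$ such that
$$v_i\in C_i(t,\lambda_i)\text{ and the label of }v_i\text{ restricts to }z_i\text{ on }\mathcal N_\sigma,\quad\text{for all } i. \tag{2}$$
Edges already presented are omitted, and the others come in a fixed lexicographic order. The list through round $r$ is therefore determined by $\omega_{\le r}$.

Call the resulting ordered hypergraph $G_\omega$, and put $Y=QN(N+2)$.

**Lemma 2.3.** *Every $G_\omega$ has a cover with at most $Y$ vertices in each class.*

*Proof.* Take $S=\{v:L_T(v)>0\}$. For an edge as in (2), induction gives $L_{t'}(v_i)=\lambda_i(\omega_{\le t'M})$ for $t\le t'\le T$. Its levels in phase $T$ thus form a full vector, so the edge meets $S$.

If $W_j>0$, then $H=N$ or $\tau>j$. By Lemma 2.1,
$$|S\cap V_i|=Q\sum_{j=0}^{T-1}\mathbb P(W_j>0)\le Q\Big(\frac TN+2N\Big)=Y.\qquad\square$$

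### 2.3 Lower Bound for Online Algorithms

A *covering rule* assigns to each list of edges a set of *selected* vertices that covers the list and can only grow when the list is extended. A deterministic online algorithm, run with all vertices false, defines such a rule: select the vertices it has evaluated when it next asks for an edge.

Fix a covering rule and let $\omega$ be uniformly random. Say that $C_i(t,\ell)$ is *open* if more than $Q/T$ of its vertices are unselected at the end of phase $t$.

**Lemma 2.4.** *With probability at least $1-1/(2N)$, there is no phase $t$ and full vector $\lambda\in[N]^k$ for which all of $C_1(t,\lambda_1),\dots,C_k(t,\lambda_k)$ are open.*

*Proof.* Fix $t$ and $\lambda$. For $(t-1)M\le r\le tM$, let $A_i(r)$ be the set of vertices of $C_i(t,\lambda_i)$ that are unselected after round $r$, and let $a_i(r)=|A_i(r)|/|V_i|$.

Consider a round $r$ of phase $t$ and condition on $\omega_{\le r-1}$. This fixes $A_i=A_i(r-1)$ and $a_i=a_i(r-1)$. For $q\in[R]$, let $\sigma_q$ be $\omega_{\le r-1}$ followed by $q$. On the uniform probability space $V_i$, with $x$ the label of the random vertex, define
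$$g_{i,q}=\mathbb E\big[\mathbf 1_{A_i}\ \big|\ x|_{\mathcal N_{\sigma_q}}\big]-a_i .$$
The sets $\mathcal N_{\sigma_q}$ are pairwise disjoint. Hence $g_{i,1},\dots,g_{i,R}$ are independent with mean zero, and so are orthogonal. Also $\langle\mathbf 1_{A_i}-a_i,g_{i,q}\rangle=\|g_{i,q}\|_2^2$. Bessel's inequality gives $\sum_q\|g_{i,q}\|_2^2\le a_i(1-a_i)\le1$. By Cauchy–Schwarz,
$$\frac1R\sum_{q\in[R]}\|g_{i,q}\|_1\le\frac1{\sqrt R}=\frac1M. \tag{3}$$

Now reveal $q=\omega_r$. Let $D_i$ be the set of those $z$ for which every vertex of $A_i$ whose label restricts to $z_i$ is selected by the end of round $r$. Every $z$ belongs to some $D_i$, since otherwise (2) gives an uncovered edge. The densities $p_i$ of the sets $D_i$ therefore satisfy $\sum_ip_i\ge1$.

By (1), the vertices of $V_i$ whose labels restrict to $z_i$ for some $z\in D_i$ make up a $p_i$ fraction of $V_i$. Membership in this set depends only on $x|_{\mathcal N_{\sigma_q}}$. Its intersection with $A_i$ thus has density at least $p_ia_i-\|g_{i,q}\|_1$ in $V_i$, and all of that intersection is selected in round $r$. Consequently,
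$$\sum_i\big(a_i(r-1)-a_i(r)\big)\ \ge\ \min_i a_i(r-1)-\sum_i\|g_{i,q}\|_1 .$$

Take expectations, apply (3), and sum over the $M$ rounds of the phase. The left side telescopes to at most $k$. Since each $a_i(r)$ is nonincreasing in $r$, we obtain
$$\mathbb E\big[\min_i a_i(tM)\big]\le\frac{2k}M .$$

If all $k$ sets are open, then $\min_ia_i(tM)>T^{-2}$. By Markov's inequality this has probability at most $2kT^2/M$. There are at most $TN^k$ pairs $(t,\lambda)$, and $2kT^3N^k/M=1/(2N)$. □

**Lemma 2.5.** *With probability at least $1-1/(2N)$, the rule selects at least $(k-3k^2/N)\,kY$ vertices of $G_\omega$.*

*Proof.* Assume the event of Lemma 2.4. Let $\theta_i(t)$ be the largest $\ell\in[N]$ for which $C_i(t,\ell)$ is open, or 0 if there is none. We claim that, for every $t$,
$$\sum_{i=1}^k\mathbb P\big(H>\theta_i(t)\big)\ge\frac{k^2}{N+k}. \tag{4}$$
Here and in the rest of the proof $\omega$ is fixed, and probabilities refer to the walk $W$.

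If some $\theta_i(t)$ is 0, its term equals 1, which suffices because $N\ge k^2$. Otherwise the vector $(\theta_i(t))_i$ is not full, so $\sum_i\theta_i(t)<N$. The terms are then $1/(\theta_i(t)+1)$, and (4) follows from the inequality between the arithmetic and harmonic means.

We now count the vertices of $V_i$ that are never selected. Call $v$ *absorbed* if $L_T(v)\in\{0,N\}$. By Lemma 2.1, at most $2NQ$ vertices of $V_i$ are not absorbed.

An absorbed vertex has *peak* $(t,\ell)$ if $\ell$ is its highest level and $t$ is the first phase in which it has that level. Such a vertex lies in $C_i(t,\ell)$. Let $J$ be the first $j$ with $W_j=H$. The number of absorbed vertices of $V_i$ with peak $(t,\ell)$ is at most
$$Q\sum_{b=1}^t\mathbb P(H=\ell,\ J=t-b)\le Q\,\mathbb P(H=\ell).$$
We use this bound when $\ell\le\theta_i(t)$. When $\ell>\theta_i(t)$, the set $C_i(t,\ell)$ is not open, so at most $Q/T$ of these vertices are never selected. There are at most $TN$ pairs $(t,\ell)$ of the latter kind.

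Hence the number of vertices of $V_i$ that are never selected is at most
$$3NQ+Q\sum_{t=1}^T\mathbb P\big(H\le\theta_i(t)\big).$$
Subtract this from $|V_i|=TQ$, sum over $i$, and use (4). The number of selected vertices is at least
$$Q\Big(\frac{k^2N^3}{N+k}-3kN\Big)\ \ge\ kQN\,(kN-k^2-3)\ =\ \Big(k-\frac{k^2+2k+3}{N+2}\Big)kY .$$
Finally, $k^2+2k+3\le3k^2$ for $k\ge2$. □

**Theorem 2.6.** *Let $k\ge2$ and $0<\varepsilon<1$. For every randomized online algorithm $\mathcal A$ for $\mathsf{sD}k\mathsf O$ there is an instance $\mathcal I$, with unit costs and all vertices false, such that*
$$\mathbb P\big(d(\mathcal A,\mathcal I)\ge k-\varepsilon\big)\ge1-\varepsilon .$$

*Proof.* Take $N\ge4k^2/\varepsilon$, and let $\mathcal I_\omega$ be $G_\omega$ with $\gamma\equiv1$ and $\delta\equiv0$. Its optimum is at most $kY$ by Lemma 2.3. By Lemma 2.5, every deterministic online algorithm has ratio at least $k-\varepsilon$ on at least a $1-\varepsilon$ fraction of these instances. Averaging over the random choices of $\mathcal A$, as in Yao's principle [Yao 1977], gives a single $\omega$ with the stated property. □

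**Corollary 2.7.** *For every $k\ge2$, the least deficiency of a randomized online algorithm for $\mathsf{sD}k\mathsf O$ is $k$. The randomized competitive ratio of unweighted online vertex cover in $k$-partite $k$-uniform hypergraphs, with edge arrivals and a known partition, is also $k$.*

*Proof.* Let $\varepsilon\to0$ in Theorem 2.6. Algorithm $\mathcal P$ is online and attains $k$ [Carmo et al. 2007, Theorem 2.5]. Vertex cover is the case $\delta\equiv0$, and Lemma 2.5 applies to every covering rule. □

### 2.4 Lower Bound for Algorithms with Bounded Memory

An algorithm might try to escape Theorem 2.6 by setting difficult edges aside. We prevent this by replacing each edge with a random block that is too large to remember.

**Theorem 2.8.** *For $k\ge2$ and $0<\varepsilon<1$ there is $c>0$ such that the following holds for all sufficiently large $n$. For every randomized $cn^k$-bit algorithm $\mathcal A$ for $\mathsf{sD}k\mathsf O$ there is an instance $\mathcal I$, with $n$ vertices per class, unit costs and all vertices false, such that*
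$$\mathbb P\big(d(\mathcal A,\mathcal I)\ge k-\varepsilon\big)\ge1-\varepsilon .$$

*Proof.* Take $N\ge4k^2/\varepsilon$ and put
$$B=\Big\lfloor\frac n{TQ}\Big\rfloor,\qquad c=\tfrac12(2TQN)^{-k}.$$
For large $n$, the memory $s=cn^k$ is at most $\frac12(B/N)^k$.

Replace each vertex of Section 2.2 by $B$ copies, and add isolated vertices so that each class has size $n$. For each $e\in V_1\times\dots\times V_k$, independently choose a uniformly random subset $X_e$ of the $B^k$ tuples of copies of $e$. Choose $\omega$ uniformly, and present the blocks $X_e$ for $e\in E(G_\omega)$, in the order of $G_\omega$ and lexicographically within each block. By Lemma 2.3, there is a cover with at most $BY$ vertices per class.

By averaging, it suffices to consider a deterministic algorithm on this random instance. Call an original vertex *exhausted* once at most $B/N$ of its copies remain unevaluated. Call the block $X_e$ *bad* if no vertex of $e$ is exhausted when the algorithm asks for the edge following that block.

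Fix $\omega$, an edge $e$ of $G_\omega$, and all earlier blocks. The *configuration* after $X_e$ consists of the state and the set of evaluated vertices. There are at most $2^{s+kn}$ configurations.

Suppose that two bad values $X$ and $X'$ of $X_e$ lead to the same configuration. Let $U_i$ be the set of unevaluated copies of the $i$th vertex of $e$, and put $U=U_1\times\dots\times U_k$. Then $|U|\ge(B/N)^k$.

Consider the two inputs that end immediately after $X$ and after $X'$, with exactly the vertices of $U_1\cup\dots\cup U_k$ true. None of these vertices has been evaluated, so up to this point the runs coincide with the all-false runs. In particular, nothing has been written to the output. From this point on the two runs are identical, so they give the same answer. The correct answers are $X\cap U$ and $X'\cap U$, and hence these sets are equal.

Each configuration therefore arises from at most $2^{B^k-(B/N)^k}$ bad values of $X_e$, and
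$$\mathbb P(X_e\text{ is bad})\le2^{\,s+kn-(B/N)^k}.$$
Since $k\ge2$, this tends to 0 as $n\to\infty$. There are at most $(TQ)^k$ blocks, a number independent of $n$. For large $n$, some block is bad with probability at most $1/(2N)$.

Now fix all the sets $X_e$ instead, and define a covering rule on the original vertices. When $e$ arrives, feed $X_e$ to the algorithm and select every exhausted vertex. If the block is bad, also select the first vertex of $e$. Lemma 2.5 applies to this rule, and when no block is bad, every selected vertex is exhausted.

Thus, with probability at least $1-1/N$, the algorithm evaluates at least
$$\Big(1-\frac1N\Big)B\Big(k-\frac{3k^2}N\Big)kY\ \ge\ (k-\varepsilon)\,kBY$$
vertices, while the optimum is at most $kBY$. □

The proof uses the obligation to report the satisfying tuples, so it is not a memory bound for streaming vertex cover alone. For $k=2$, an algorithm with $O(n^2)$ bits can store the graph and run $\mathcal R_\varepsilon$. The memory needed to attain any fixed deficiency in $[1+\sqrt2/2,\,2)$ in one pass is therefore $\Theta(n^2)$.

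### 2.5 Monotone Queries

Carmo et al. also proposed studying queries other than conjunctions. Let $f\colon\{0,1\}^k\to\{0,1\}$ be monotone and nonconstant, and let $\bar\delta(e)=f(\delta(v_1),\dots,\delta(v_k))$, where $v_i$ is the vertex of $e$ in $V_i$.

A *minterm* is a minimal set of variables whose being true forces $f=1$. A *maxterm* is a minimal set whose being false forces $f=0$. Let $\mu$ be the largest size of a minterm or maxterm.

**Theorem 2.9.** *In the sequential case, the least deficiency of an online algorithm for the query $f$ is $\mu$, with or without randomization.*

*Proof.* For the lower bound we may assume $\mu\ge2$. By exchanging true and false, we may also assume that $f$ has a minterm $I$ of size $\mu$. Place the $\mu$-partite hypergraph $G_\omega$, with unit costs, on the classes in $I$. Give each other class one vertex of cost 0, common to all edges. Make all vertices false.

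An algorithm must evaluate a vertex of each edge in a class from $I$, or it cannot exclude $f=1$. Conversely, by minimality of $I$, a cover of $G_\omega$ together with the free vertices is an evaluation. Lemmas 2.3 and 2.5, with $N\to\infty$, give the lower bound.

For the upper bound, let $g$ be a nonconstant restriction of $f$. Its minterms and maxterms also have size at most $\mu$. We claim that its variables have nonnegative weights of total at most $\mu$ under which each minterm and each maxterm has weight at least 1. By linear programming duality, it suffices to show that, under any distribution on these sets, some variable occurs with probability at least $1/\mu$.

Write the vector of occurrence probabilities as $p=\alpha a+(1-\alpha)b$, where $a$ comes from a distribution on minterms and $b$ from one on maxterms. Every minterm meets every maxterm, so $\langle a,b\rangle\ge1$. By Cauchy–Schwarz, one of the two vectors, say $a$, has norm at least 1. Then $\langle p,a\rangle\ge1$, while $\sum_ia_i\le\mu$. Hence some $p_i\ge1/\mu$, which proves the claim.

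The algorithm keeps a residual cost for each vertex, initially $\gamma(v)$. While the current edge is undetermined, let $g$ be $f$ restricted by the known values on that edge. Decrease the residual costs of its unevaluated vertices at rates given by the weights for $g$, until one is zero, and evaluate that vertex.

Let $\Lambda$ be the total duration of these decreases. The algorithm pays at most $\mu\Lambda$. At every moment, an optimal evaluation contains a minterm or maxterm of the current $g$, so its residual cost falls at rate at least 1. Its cost is therefore at least $\Lambda$. □

## 3. THE DISTRIBUTED CASE

### 3.1 One-Pass Algorithms

Here a vertex counts as evaluated only when its processing is complete. For an $s$-bit algorithm, the clock and any partial work are part of the state.

**Theorem 3.1.** *Theorems 2.6 and 2.8 hold for $\mathsf{dD}k\mathsf O$, with or without preemption. In the preemptive model, the least deficiency of a randomized online algorithm is $k$.*

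*Proof.* The earlier bounds on the number of evaluated vertices do not depend on how the work is scheduled. In Theorem 2.6, at least $(k-\varepsilon)kY$ unit-cost vertices are evaluated with probability at least $1-\varepsilon$. On $k$ processors this takes time at least $(k-\varepsilon)Y$. The cover of Lemma 2.3 can be evaluated in time $Y$. In Theorem 2.8, both quantities are multiplied by $B$.

The preemptive Algorithm $\mathcal P'$ is online and has deficiency $k$ [Carmo et al. 2007, Theorem 3.5]. □

### 3.2 The Non-Preemptive Model with a Known Hypergraph

Without preemption, deficiency $(k+1)/2$ is out of reach regardless of how the input is read.

**Theorem 3.2.** *For $k\ge2$, every randomized algorithm for non-preemptive $\mathsf{dD}k\mathsf O$ has deficiency at least $(2k+3)/4$, even if it is given the whole hypergraph.*

*Proof.* Let $m$ be large. Build a rooted tree of depth $k$ as follows.

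- For $1\le j\le k-2$, each node of depth $j-1$ has $m_j=m^{k-1-j}$ children, of cost $c_j=3/m_j$ each.
- Each node of depth $k-2$ has four children, of cost $c_{k-1}=1$ each.
- Each node of depth $k-1$ has one child, of cost $c_k=3$.

The class $V_j$ consists of the nodes of depth $j$. The edges are the paths from the root to the leaves, with the root omitted.

Choose a uniformly random downward path $p_0,p_1,\dots,p_{k-1}$ from the root. Make $p_1,\dots,p_{k-1}$ true and every other vertex false. The false children of $p_0,\dots,p_{k-1}$ form an evaluation that takes time at most 3. Every evaluation contains the child of $p_{k-1}$.

Fix a deterministic algorithm, starting work at time 0. A node is *touched* when work first starts on it or on one of its descendants. Let $\rho_j$ be the time at which $p_j$ is touched, so $\rho_0=0$.

*The first $k-2$ depths.* Let $1\le j\le k-2$. Fix $p_1,\dots,p_{j-1}$ and consider the reference run in which only these vertices are true. That run touches every child of $p_{j-1}$. The actual run agrees with it up to and including the moment when $p_j$ is touched.

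No child of $p_{j-1}$ is touched before $\rho_{j-1}$. By time $\rho_{j-1}+u$, at most $k+u\sum_{i\ge j}1/c_i$ of them have been touched. Since $p_j$ is uniform among the $m_j$ children,
$$\mathbb E[\rho_j-\rho_{j-1}]\ \ge\ \frac{m_j/2-k}{\sum_{i\ge j}1/c_i}\ =\ \frac32-o(1)\qquad(m\to\infty). \tag{5}$$

*The last two depths.* Fix $p_1,\dots,p_{k-2}$, consider the reference run in which only these vertices are true, and measure time from $\rho_{k-2}$. Let $a_1,\dots,a_4$ be the children of $p_{k-2}$, and let $b_j$ be the child of $a_j$. Let $t_j$ be the completion time of $a_j$ in the reference run, possibly infinite. Number the children so that $t_1\le\dots\le t_4$. Then $t_j\ge j$.

If $p_{k-1}=a_j$, the actual run agrees with the reference run before time $t_j$. Let $S_j$ be the time at which this actual run starts $b_j$. We claim that
$$S_1+S_2+S_3+S_4\ge9. \tag{6}$$

If the reference run starts none of $b_1,\dots,b_4$, then $S_j\ge t_j\ge j$ for all $j$, and (6) holds. Otherwise, suppose that the first one it starts is $b_h$, at time $u$. Let $q$ be the number of indices with $t_j\le u$, so $q\le u$.

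For $j\le q$ we have $S_j\ge t_j\ge j$, which proves (6) if $q=4$. For $j>q$, the actual run also starts $b_h$ at time $u$ and cannot interrupt it. Hence $S_j\ge u$ if $j=h$, and $S_j\ge u+3$ otherwise. For $q\le3$ this gives
$$\sum_jS_j\ge\frac{q(q+1)}2+q+(3-q)(q+3).$$
The right side equals $9,10,10,9$ for $q=0,1,2,3$, which proves (6).

The child of $p_{k-1}$ takes three more units of time. By (5) and (6), the expected cost is at least
$$\frac32(k-2)+\frac94+3-o(1)=3\cdot\frac{2k+3}4-o(1).$$
The optimum is at most 3 on every instance. Average over the random choices of the algorithm and let $m\to\infty$. □

## 4. OPEN PROBLEMS

- Can a randomized sequential algorithm with $o(n^k)$ bits beat $k$ in two passes, or in one pass over tuples in random order?
- The instances of Section 2 are enormous, and the constant $c$ in Theorem 2.8 is correspondingly small. How quickly does the optimal online deficiency approach $k$ as $n$ grows?
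- Is $7/4$ the optimal randomized deficiency for two non-preemptive processors when the graph is known and computation is free?
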